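\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Optimal Timing of Incentive Programs on Regular Networks:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the mean-field model of Dayama, Karnik and Narahari, in which a
seller facing a competitor schedules referral rewards and direct incentives
over a finite horizon. Their main result concerns a regular network whose
potential buyers also purchase spontaneously at a positive rate. It says
that an optimal strategy runs each program at the start, pauses it, and
runs it again at the end, where any of these phases may be empty. The
original proof uses the Filippov--Cesari theorem, Pontryagin's maximum
principle and four lemmas on the Hamiltonian and the co-states. We give a
short proof that needs none of these: any other strategy can be rearranged
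into this form so that it makes the same sales, at the same cost, in
strictly less time. The argument also yields the existence of an optimal
strategy, and it remains valid under budget constraints.
\end{abstract}

\section{Introduction}

A product that spreads by word of mouth can be promoted in two ways. The
seller may give potential buyers a \emph{direct incentive}, such as a
discount, or she may pay her customers a \emph{referral reward} for each
friend they bring in. Both programs are paid for per sale, so both also
subsidize purchases that would have happened anyway. With a deadline to
meet and a competitor drawing on the same pool of buyers, she has to decide
when each program is worth running.

Dayama, Karnik and Narahari \cite{DKN} (see also the conference version
\cite{DKNconf}) found that, in their mean-field model of a regular network,
each program should be run only at the two ends of the horizon. The search
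for a strategy thus reduces to the choice of four switching times. Our aim
is to prove this result by a direct comparison of strategies.

\subsection{Related Work}

Hartline, Mirrokni and Sundararajan \cite{HMS} introduced
\emph{influence-and-exploit} strategies in an algorithmic setting. Kandhway
and Kuri \cite{KK} and Fibich and Golan \cite{FG} study optimal control of
direct and word-of-mouth promotion in other models of diffusion on
networks.

The only proof we know of the result considered here is the original one
\cite[Proposition~1]{DKN}. It obtains an optimal control from the
Filippov--Cesari theorem and applies the maximum principle. Four lemmas
then show that the Hamiltonian is a positive constant, that the two
co-states are positive, that they are ordered, and that a weighted
difference of them decreases. These facts bound the number of zeros of the
switching function for referral rewards. Direct incentives are left to a
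similar argument.

Closest to our method is the work of Ketcheson \cite{Ket} on an SIR
epidemic with one cost-free control. He observes that an optimal control
must reach its final state in minimum time, and compares travel times along
different paths. We use the same principle. His argument still needs the
maximum principle to show that the control is bang-bang. Direct comparison
of planar paths is also the basis of the Green's theorem method of Miele
\cite{Mie}, which Sethi \cite{Set73,Set79} applied to advertising. Changing
the time scale by a population size is a classical device in epidemic
theory (see, for example, \cite{Wat}), and our final integration by parts
is the familiar one from the theory of majorization \cite{HLP}. No result
from these papers is assumed below.

\subsection{Our Contributions}

The new step is to measure each program on its own clock, which counts the
opportunities for the kind of sale that the program pays for. Sliding a
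program along its own clock does not change its cost. We pick a pivot, push
all promotion before it to the start, and push all promotion after it to
the end. For the regular-network model of Section~\ref{sec:model}, this
gives the following.
\begin{enumerate}
\item We prove Proposition~1 of \cite{DKN} in full: an optimal control
exists, and every optimal control is on--off--on in each program. The
intermediate value theorem selects the pivot, and one integration by parts
shows that time is saved. There are no co-states or switching functions,
and the two programs are treated together.
\item The rearrangement preserves the expenditure on each program. Hence
the same proof covers a seller with a limited budget.
\end{enumerate}

\section{Problem Formulation}
\label{sec:model}

We recall the problem from \cite[Section~3]{DKN}. Let $i$, $r$ and $\theta$
be the fractions of potential buyers, customers and competitor's customers.
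The controls $u$ and $v$ are the levels of the referral reward and direct
incentive programs, and
\begin{equation}
\label{eq:dyn}
\dot r=(\beta+\epsilon_1u)\,ir+(\alpha+\epsilon_2v)\,i,\qquad
\dot\theta=(\gamma\theta+\delta)\,i,\qquad i=1-r-\theta .
\end{equation}
Given a horizon $T>0$, the seller maximizes the profit $J=r(T)-C_1-C_2$,
where the expenditures on the two programs are
\[
C_1=c(\beta+\epsilon_1)\int_0^T u\,ir\,dt,\qquad
C_2=c'(\alpha+\epsilon_2)\int_0^T v\,i\,dt .
\]
As in \cite{DKN}, there are potential buyers ($i(0)>0$), external influence
is present ($\alpha>0$), and the programs have an effect
($\epsilon_1,\epsilon_2>0$). The remaining data $\beta$, $\gamma$,
$\delta$, $c$, $c'$, $r(0)$, $\theta(0)$ are nonnegative.

A \emph{campaign} of length $S$ is a measurable map
$(u,v):[0,S]\to[0,1]^2$. We identify campaigns that agree almost
everywhere. A campaign is \emph{on--off--on} if each of $u$ and $v$ equals
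$0$ on some subinterval of $[0,S]$, possibly empty, and $1$ on the rest.
Every campaign has a unique trajectory, along which $i,r,\theta\in[0,1]$.
Since $\dot i$ is a bounded multiple of $i$, we have $i>0$ throughout.
Hence $\dot r\ge\alpha i>0$ and $\dot\theta\ge0$, and $i$ is strictly
decreasing.

We add two remarks on scope. The controls in \cite{DKN} take values in
$\{0,1\}$. Our maximizers turn out to do so too, so the two problems have
the same solutions. Also, \cite{DKN} formulates a model with several degree
classes, but states and proves its Proposition~1 for the regular network
(\ref{eq:dyn}). It calls this no loss of generality without giving a
reduction. We prove the proposition as stated there and make no claim about
several classes.

\section{Structure of Optimal Control}
\label{sec:main}

\begin{proposition}
\label{prop:main}
Under the assumptions of Section~\ref{sec:model}, $J$ attains its maximum
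over the campaigns of length $T$. Every maximizer $(u^*,v^*)$ is
on--off--on. That is, up to null sets,
\begin{enumerate}
\item $u^*=0$ on $(\tau_1,\tau_2]$ and $u^*=1$ elsewhere, for some
$0\le\tau_1\le\tau_2\le T$;
\item $v^*=0$ on $(\tau_3,\tau_4]$ and $v^*=1$ elsewhere, for some
$0\le\tau_3\le\tau_4\le T$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.}
Fix a campaign $(u,v)$ of length $T$ that is not on--off--on. We construct
a more profitable one.

\medskip\noindent\emph{Two clocks.}
The functions $x(t)=\int_0^t i\,ds$ and $y(t)=\int_0^t ir\,ds$ are strictly
increasing. Put $X=x(T)$ and $Y=y(T)$, and define $U$ on $[0,Y]$ and $V$ on
$[0,X]$ by
\begin{equation}
\label{eq:UV}
U(y(t))=\int_0^t u\,ir\,ds,\qquad V(x(t))=\int_0^t v\,i\,ds .
\end{equation}
Both vanish at $0$ and have all slopes in $[0,1]$. The expenditures are
fixed multiples of $U(Y)$ and $V(X)$. From now on we regard $y,i,r,\theta$
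as functions of $x\in[0,X]$. Then $T=\int_0^X dx/i$ and
$\theta'=\gamma\theta+\delta$, and integrating the first equation of
(\ref{eq:dyn}) gives
\begin{equation}
\label{eq:F}
y'=r=F(x,y),\qquad
F(x,z):=r(0)+\alpha x+\beta z+\epsilon_1U(z)+\epsilon_2V(x).
\end{equation}

\noindent\emph{The rearrangement.}
For a pivot $m\in[0,X]$, define on the real line
\begin{align*}
V_m(x)&=\min\bigl\{x,\ \max\{V(m),\ x-X+V(X)\}\bigr\},\\
U_m(z)&=\min\bigl\{z,\ \max\{U(y(m)),\ z-Y+U(Y)\}\bigr\}.
\end{align*}
These functions have successive slopes $1,0,1$. Moreover $V_m=V$ at $0$ and
$X$, and $U_m=U$ at $0$ and $Y$. For $x\in[0,X]$, the value $V_m(x)$ is the
point of the interval $[x-X+V(X),\,x]$ nearest to $V(m)$. This interval
contains $V(x)$, so $V_m(x)$ lies between $V(x)$ and $V(m)$. In the same
way, $U_m(y(x))$ lies between $U(y(x))$ and $U(y(m))$. Therefore both terms
of
\begin{equation}
\label{eq:g}
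g(x):=\epsilon_1\,(U_m-U)(y(x))+\epsilon_2\,(V_m-V)(x)
\end{equation}
are nonnegative for $x\le m$ and nonpositive for $x\ge m$.

Let $F_m$ be $F$ with $U_m,V_m$ in place of $U,V$, and let $y_m$ solve
\[
y_m'=F_m(x,y_m),\qquad y_m(0)=0 .
\]
Since $F_m(x,z)$ is Lipschitz in $(m,x,z)$, the solution exists on $[0,X]$
and depends continuously on $m$. The first lemma chooses the pivot.

\begin{lemma}
\label{lem:pivot}
For some $m$, the function $\Delta=y_m-y$ vanishes at $0$ and $X$, is
nonnegative, and is not identically zero.
\end{lemma}

\begin{proof}
We have $\Delta'=k\Delta+g$, where $k(x)$ is the difference quotient of
$F_m(x,\cdot)$ between $y(x)$ and $y_m(x)$, taken as $0$ where they
coincide. The function $k$ is bounded. With
$E(x)=\exp(-\int_0^x k)>0$ we get $(E\Delta)'=Eg$ almost everywhere. So
$E\Delta$ starts at $0$, is nondecreasing on $[0,m]$, and is nonincreasing
on $[m,X]$.

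In particular, $\Delta(X)\le0$ when $m=0$, and $\Delta(X)\ge0$ when $m=X$.
By continuity some $m$ gives $\Delta(X)=0$. For this $m$, the function
$E\Delta$ rises from $0$ and falls back to $0$, so $\Delta\ge0$.

If $\Delta\equiv0$, then $g\equiv0$. The two terms of (\ref{eq:g}) never
have opposite signs, so $U=U_m$ on $[0,Y]$ and $V=V_m$ on $[0,X]$.
Differentiating (\ref{eq:UV}) then shows that $(u,v)$ is on--off--on,
contrary to assumption. \qed
\end{proof}

Fix this $m$. The second lemma shows that the rearranged campaign finishes
early.

\begin{lemma}
\label{lem:fast}
Some on--off--on campaign of length $S<T$ has the same final state as
$(u,v)$ and the same expenditure on each program.
\end{lemma}

\begin{proof}
Put $r_m=y_m'=F_m(x,y_m)$ and $i_m=1-r_m-\theta$. Since $y_m\ge y\ge0$, we
have $r_m\ge\alpha x$. So $y_m$ is strictly increasing, and hence so is
$r_m$. Also $r_m(0)=r(0)$ and $r_m(X)=F_m(X,Y)=r(X)$. Thus $i_m$ decreases
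to $i(X)>0$.

Introduce a new time by $dt=dx/i_m$. The controls $\tilde u=U_m'(y_m)$ and
$\tilde v=V_m'(x)$ form an on--off--on campaign of length
$S=\int_0^X dx/i_m$. Apart from at most four points,
\[
r_m'=(\beta+\epsilon_1\tilde u)\,r_m+\alpha+\epsilon_2\tilde v,\qquad
\theta'=\gamma\theta+\delta .
\]
Multiplying by $dx/dt=i_m$ gives (\ref{eq:dyn}), so $(i_m,r_m,\theta)$ is
the trajectory of this campaign, and the final state is unchanged. So are
the expenditures, because
$\int_0^S\tilde u\,i_mr_m\,dt=U_m(Y)=U(Y)$ and
$\int_0^S\tilde v\,i_m\,dt=V_m(X)=V(X)$.

Finally, $i-i_m=r_m-r=\Delta'$, and $w=1/(i\,i_m)$ is continuous and
strictly increasing. Integration by parts and Lemma~\ref{lem:pivot} give
\[
S-T=\int_0^X\Bigl(\frac1{i_m}-\frac1i\Bigr)dx
   =\int_0^X w\,\Delta'\,dx=-\int_0^X\Delta\,dw<0 ,
\]
as required. \qed
\end{proof}

Now run the campaign of Lemma~\ref{lem:fast} and switch both programs off
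on $(S,T]$. There $r$ increases strictly at no cost, so the profit exceeds
that of $(u,v)$. Hence every maximizer is on--off--on.

For existence, let $\mathcal K$ consist of the campaigns that are
on--off--on up to some time $S\in[0,T]$ and zero on $(S,T]$. We have shown
that every campaign of length $T$ belongs to $\mathcal K$ or is beaten by a
member of $\mathcal K$. The parameters $(\tau_1,\dots,\tau_4,S)$ of
$\mathcal K$ range over a compact set. The trajectory, $C_1$, $C_2$ and $J$
are continuous in them, since by Gronwall's inequality the trajectory
depends continuously on $(u,v)\in L^1$. So $J$ has a maximum on
$\mathcal K$, and this is its maximum over all campaigns.
\hfill$\blacksquare$

\medskip
The proof explains why the pause falls in the middle. The clock $x$ runs at
speed $i$, so every additional customer slows it down. The delay is small
early on, when potential buyers are plentiful, and large later. The
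rearrangement keeps the area $Y=\int_0^X r\,dx$ fixed and shifts it towards
the start, where it causes the least delay.

Since the rearrangement never changes what is spent, it also respects a
budget.

\begin{corollary}
Proposition~\ref{prop:main} remains true if $J$ is maximized subject to
$C_1\le B_1$, $C_2\le B_2$ and $C_1+C_2\le B$, for any
$B_1,B_2,B\in[0,\infty]$.
\end{corollary}

\begin{proof}
The improved campaign has the same $C_1$ and $C_2$ as the original. The
constraints define a closed subset of the parameters of $\mathcal K$, which
is nonempty because it includes $S=0$. \qed
\end{proof}

\section{Numerical Example}

The construction can be followed by hand in a small case. Take $i(0)=1$,
$\alpha=\epsilon_2=0.1$, $\beta=\gamma=\delta=0$ and $u=0$. Let the campaign
end at $X=4$, with direct incentives offered only for $1\le x\le3$. At
$x=0,1,3,4$ the values of $r$ are $0,\,0.1,\,0.5,\,0.6$, and $r$ is linear
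in between. This gives $Y=1.2$ and $T=5\ln(125/36)\approx6.22$.

The pivot $m=2$ moves the incentives to $[0,1]\cup[3,4]$. The corresponding
values of $r_m$ are $0,\,0.2,\,0.4,\,0.6$, so again $y_m(X)=1.2$. The same
sales are now made at the same cost by time $S=5\ln(10/3)\approx6.02$.
Waiting until $T$ adds $0.4\,(1-\sqrt{24/25})\approx0.008$ to the profit.

\section{Conclusion}

We have derived the theorem of Dayama, Karnik and Narahari for regular
networks from one comparison: a campaign that is not on--off--on can be
replaced by one that is, with the same outcome in less time. This settles
existence, the bang-bang property and the order of the switches together,
with or without a budget.

The argument uses two features of the model: all buyers share the same pair
of clocks, and payments are not discounted. It would be interesting to know
what survives for (i) several degree classes with separate controls and
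(ii) discounted profits.

\end{document}
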